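# Hierarchical Inference with an Offload Queue: The Buffer Needed to Match a Clairvoyant

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Hierarchical Inference (HI), a device classifies each task with a small local model and queues doubtful tasks for a remote model. Nomula, Parag, Ganesh and Champati gave a policy that keeps this queue below $V+\lambda_m$, where $\lambda_m$ bounds the arrivals in a slot. Over $T$ slots, its mismatch error exceeds that of the best fixed threshold by $O(1/V)$ plus a learning term of order $T^{-1/3}$. We propose Rank-Q, which has the same queue bound and uses neither the underlying distributions nor the remote labels. It reduces the two terms to $e^{-\Omega(V)}$ and $O(V/T)$. Our main result concerns a clairvoyant benchmark, which has buffer $b$ and knows all future arrivals, confidence values and service. If mismatch becomes less likely as confidence grows, Rank-Q comes within $b^{-1}\exp(-e^{(1/2-o(1))V/b})+O(V/T)$ of the clairvoyant, for $1\ll V/b\le(2-\Omega(1))\ln b$. A variant that uses labels has the same long-run guarantee without monotonicity. The doubly exponential rate and the constant $1/2$ are optimal: in every overloaded system, no causal policy has a better worst-case guarantee, even if it knows all the distributions.**

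***Index Terms*—inference offloading, admission control, prophet inequality, resource augmentation, Lyapunov drift.**

## I. Introduction

A Deep Learning (DL) model small enough for an end device is usually less accurate than one hosted on an edge server. Hierarchical Inference (HI) combines the two: the device runs its own model first and uses the resulting confidence to decide whether to consult the server [2], [3]. Offloaded tasks wait for a wireless link of random capacity, so accuracy must be traded against backlog.

Nomula et al. [1] formalized this tradeoff and proposed BOLD Hedge-Q. For a parameter $V$, it keeps the queue below $V+\lambda_m$. Their main theorem [1, Theorem 3] bounds its long-run mismatch error by $\bar E_0+B/V$, where $\bar E_0$ is the error of the best stable fixed threshold and $B$ is a traffic constant. Over $T$ slots, learning from delayed labels adds $O((V\log|\mathcal Z|/T)^{1/3})$, where $\mathcal Z$ is the set of confidence values.

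We improve both terms and then strengthen the benchmark. A fixed threshold can be a weak competitor. For example, if all tasks have the same confidence and the link is overloaded, no stable threshold offloads anything. We therefore compare with the best schedule of buffer $b$ chosen with knowledge of the future, and determine how much buffer a causal policy needs to match it.

### A. Contributions

1) We propose Rank-Q, which compares the rank of a task's confidence with the service offered so far, corrected by a function of the queue length.

2) With the same queue bound as [1], Rank-Q keeps the guarantee $B/V$ and also has gap $e^{-\Omega(V)}+O(V/T)$ to $\bar E_0$ (Theorem 1). Its cumulative learning cost is bounded in $T$ and independent of $|\mathcal Z|$.

3) Against a clairvoyant with buffer $b$, the gap of Rank-Q is doubly exponentially small in $V/b$, simultaneously for all monotone mismatch probabilities (Theorem 2). A variant removes monotonicity in the long run (Corollary 1).

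4) We prove a matching converse for all causal policies (Theorem 3). Hence, in overload, the optimal worst-case gap $\Gamma$ satisfies
$$\ln\ln\frac1{b\Gamma}=(1+o(1))\frac V{2b}$$
in the range of Corollary 2. For instance, a buffer of $(2+o(1))\,b\ln\ln b$ is necessary and sufficient to come within $b^{-2}$ of the clairvoyant.

### B. Related Work

Online learning for HI has been studied with per-task offloading costs [2], [4], average cost constraints [3], and multiple layers [5]. Physical queues with delayed labels appear in [1] and in learning to defer [6], [7]. The closest recent work is by Saketos et al. [7]. With at most one arrival per slot and with holding costs, they obtain $\tilde O(\sqrt{|\mathcal Z|T})$ regret against the best *causal* policy with the same buffer. That guarantee and ours do not imply each other. Our benchmark has a smaller buffer but sees the future, and our converse applies also to the best causal policy.

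Steering a queue toward the middle of its buffer goes back to Berry and Gallager [8]. Gaps exponentially small in the buffer are known in related control problems [9]–[11], and the bang-bang rule of Onyeze et al. [11] is particularly close. Thus the exponential form of Theorem 1 is familiar. Its contribution is to achieve this form in the model of [1], with unknown laws, no labels, and a bounded learning cost. A bang-bang rule is tuned to one drift size, whereas Theorem 2 must control a whole range of drift sizes at once.

Spencer, Sudan and Xu [12] showed that future information sharply reduces queue length in admission control with identical jobs. Comparing an augmented online policy with a prophet is the subject of competition complexity. Brustle et al. [13], [14] found a $\Theta(\log\log(1/\varepsilon))$ factor when the policy selects one item and receives extra *samples*. We borrow that viewpoint, with the *buffer* as the augmented resource. To our knowledge, neither the order nor the constant was known in this setting. Our tools are drift-plus-penalty analysis [15], exponential bounds for random walks, and push-out queues from buffer management [16].

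*Notation:* We write $x^+\triangleq\max\{x,0\}$ and $[n]\triangleq\{1,\dots,n\}$. The parameters $V$ and $b$ are positive integers.

## II. System Model

### A. Task Arrivals and Service

We use the model of [1]. In slot $t$, the device decides on a set $\mathcal A_t$ of $a_t\le\lambda_m$ tasks, and the link can serve $C_t\le\mu_m$ tasks. The pairs $(a_t,C_t)$ are i.i.d., with means $\lambda,\mu>0$. Independence across slots is also used in the proof of [1, Theorem 3]. We call the law of $(a_t,C_t)$ the *traffic law*, and set
$$m\triangleq\lambda_m+\mu_m,\qquad B\triangleq\tfrac12(\lambda_m^2+\mu_m^2),$$
so that $4\le m^2\le4B$.

### B. Confidence Value and Mismatch Error

Task $n$ has a confidence $Z_n$ in a finite set $\mathcal Z$, and $\Phi_n\in\{0,1\}$ indicates that the local and remote models disagree on it. The pairs $(Z_n,\Phi_n)$ are i.i.d. and independent of the traffic. Their law is the *task law*. It is *monotone* if $\phi(z)\triangleq P\{\Phi_n=1\mid Z_n=z\}$ is nonincreasing. We discard confidence values of probability zero.

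### C. Queue Evolution and Policies

Let $I_n$ indicate that task $n$ is offloaded, and let $O_t\triangleq\sum_{n\in\mathcal A_t}I_n$. The first-come, first-served queue starts at $Q_0=0$. The queue length and the average mismatch error are
$$Q_t=(Q_{t-1}+O_t-C_t)^+,\qquad \bar E_T\triangleq\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n\in\mathcal A_t}\Phi_n(1-I_n).$$

**Definition 1.** A policy is *causal* if its decisions in slot $t$ depend only on earlier traffic and confidences, the confidences in $\mathcal A_t$, the labels of served tasks, and private randomness. It *has buffer $K$* if $Q_t\le K$ for all $t$.

For a causal policy, $I_n$ and $\Phi_n$ are independent given $Z_n$. We may therefore replace $\Phi_n$ by $\phi(Z_n)$ in $\bar E_T$.

### D. Problem Formulation

**Definition 2 (Threshold benchmark [1]).** Consider the rules $I_n=\mathbb 1\{Z_n\le\theta\}$ whose time-average mean queue length stays bounded, including the rule that offloads nothing. Let $\theta_0$ minimize the error among them. Its error is $\bar E_0$ and its offload rate is $\lambda_0\le\mu$.

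**Definition 3 (Clairvoyant benchmark).** Let
$$\mathrm{OPT}_T(b)\triangleq\mathbb E\min\sum_{t=1}^T\sum_{n\in\mathcal A_t}\phi(Z_n)(1-I_n),$$
where the minimum is taken on each sample path, over all decisions that keep $Q_t\le b$ for $t\in[T]$.

This is a lower bound on $T\bar E_T$ for every causal policy with buffer $b$. A feasible schedule stays feasible on a block of slots when restarted from an empty queue. Hence $\mathrm{OPT}_T(b)$ is superadditive, and
$$\bar E^*(b)\triangleq\lim_{T\to\infty}\mathrm{OPT}_T(b)/T=\sup_T\mathrm{OPT}_T(b)/T.$$

**Problem 1.** *For a given traffic law, determine*
$$\Gamma(b,V)\triangleq\sup_{\text{task laws}}\ \inf_{\text{policies}}\Big(\limsup_{T\to\infty}\bar E_T-\bar E^*(b)\Big),$$
*where the task laws range over all finite confidence sets, and the policies are causal with buffer $V+\lambda_m$.*

## III. Level Decomposition and Problem Reformulation

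### A. Levels and Misses

Give each task an independent uniform tie-breaker $U_n\in[0,1]$. Let $F_Z$ and $P_Z$ be the distribution function and the mass function of the confidence.

**Definition 4.** The *level* of task $n$ is
$$L_n\triangleq\lambda\big(F_Z(Z_n-)+U_nP_Z(Z_n)\big)-\mu .$$
It is uniform on $\mathcal I\triangleq[-\mu,\lambda-\mu]$. For $x\in\mathcal I$, let
$$X_t(x)\triangleq|\{n\in\mathcal A_t:L_n\le x\}|-C_t .$$
A *miss at $x$* is a task of level at most $x$ that is not offloaded. We write $M_T(x)$ for the expected number of misses at $x$ in $T$ slots.

The device does not know the levels. It does know their order, which is the lexicographic order of $(Z_n,U_n)$. We write $X(x)$ for a generic copy of $X_t(x)$, and note that
$$\mathbb EX(x)=x,\quad |X(x)|\le m,\quad \operatorname{Var}X(x)\le m^2/4,\quad \mathbb E|X(x)-X(x')|=|x-x'|.$$

A queue of capacity $b$ fed by the tasks of level at most $x$ has length $W_t(x)$ and cumulative overflow $Y_T(x)$, where $W_0(x)=0$ and
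$$W_t(x)=\min\{b,(W_{t-1}(x)+X_t(x))^+\},\qquad Y_T(x)\triangleq\sum_{t=1}^T(W_{t-1}(x)+X_t(x)-b)^+.$$
Misses at rate $x^+$ are unavoidable, so we define
$$\tilde M_T(x)\triangleq M_T(x)-Tx^+,\qquad \tilde Y_T(x)\triangleq\mathbb EY_T(x)-Tx^+ .$$

**Lemma 1.** *(i) Every policy satisfies $T\bar E_T\le T\bar E_0+M_T(\lambda_0-\mu)$.*

*(ii) For a monotone task law, there is a measure $\nu$ on $\mathcal I$ of mass at most one such that, for every causal policy,*
$$T\bar E_T=\int M_T\,d\nu,\qquad \mathrm{OPT}_T(b)=\int\mathbb EY_T\,d\nu. \tag{1}$$

*(iii) Both $\tilde M_T$ and $\tilde Y_T$ are nondecreasing for $x\le0$ and nonincreasing for $x\ge0$. Moreover, $\tilde Y_T\ge-b$.*

*Proof:* The threshold $\theta_0$ offloads exactly the tasks of level at most $\lambda_0-\mu$. Any error that it avoids and the policy makes is a miss at that level. This proves (i).

Next, fix $x$ and any decisions with $Q_t\le b$. Let $r_t$ be the number of misses at $x$ in slot $t$, so that $Q_t\ge(Q_{t-1}+X_t-r_t)^+$. Then
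$$(W_{t-1}+X_t-b)^++(W_t-Q_t)^+=\big((W_{t-1}+X_t)^+-Q_t\big)^+\le(W_{t-1}-Q_{t-1})^++r_t .$$
Summing over $t$ shows that there are at least $Y_T(x)$ misses at $x$.

One schedule attains this bound for all $x$ together. Run a virtual queue that, in each slot, admits all arrivals, serves up to $C_t$ tasks of lowest level, and discards tasks of highest level until at most $b$ remain. It holds $W_t(x)$ tasks of level at most $x$, and discards $Y_T(x)$ of them in total. Offload exactly the tasks that are not discarded by time $T$. Their number $P_t$ in the virtual queue satisfies $P_t\ge(P_{t-1}+O_t-C_t)^+$, so $Q_t\le P_t\le b$.

For (ii), list the confidence values as $z_1<\dots<z_k$. Give $\nu$ mass $\phi(z_i)-\phi(z_{i+1})$ at $\lambda F_Z(z_i)-\mu$, where $\phi(z_{k+1})\triangleq0$. Then $\phi(Z_n)=\int\mathbb 1\{L_n\le x\}\,\nu(dx)$ almost surely, and (1) follows.

For (iii), the expected number of misses of any schedule is nondecreasing and $T$-Lipschitz in $x$. This includes the schedule just constructed. Finally, $Y_T(x)\ge(\sum_{t\le T}X_t(x)-b)^+$, which gives $\tilde Y_T\ge-b$. ∎

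By (1), a policy that nearly matches $\mathbb EY_T(x)$ at every level nearly matches the clairvoyant for every monotone task law. This reformulated problem involves no labels.

### B. Overflow of the Clairvoyant

In this subsection, assume that $\lambda\ge\mu$ and $\sigma^2\triangleq\mathbb EX(0)^2>0$. Given $\lambda\ge\mu$, the second condition fails only if $a_t=C_t$ almost surely. Fix $\eta\in(0,1/10]$ and let
$$\alpha_-\triangleq\frac2{(1+\eta)\sigma^2},\qquad\alpha_+\triangleq\frac{2(1+\eta)}{\sigma^2}.$$
The function $d\mapsto\mathbb EX(d)^2$ is continuous and depends only on the traffic law. Hence there is $\xi_*\in(0,\min\{1,\mu\})$, with $\xi_*<\lambda-\mu$ if $\lambda>\mu$, such that
$$\alpha_-e^{\alpha_-m\xi_*}\mathbb EX(d)^2\le2,\qquad \alpha_+e^{-\alpha_+m\xi_*}\mathbb EX(d)^2\ge2+\eta \tag{2}$$
for all $d\in\mathcal I$ with $|d|\le\xi_*$.

For $x\in\mathcal I$ with $\xi=|x|\in(0,\xi_*]$, let $X'_t\triangleq X_t(x)$ if $x<0$, and $X'_t\triangleq-X_t(x)$ if $x>0$. Its mean is $-\xi$. With $\gamma_\pm\triangleq\alpha_\pm\xi$, a second-order Taylor expansion and (2) give
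$$\mathbb Ee^{\gamma_-X'_t}\le1,\qquad \mathbb Ee^{\gamma_+X'_t}\ge1+\eta\gamma_+\xi/2. \tag{3}$$

**Lemma 2.** *For $x\in\mathcal I$ with $\xi=|x|\in(0,\xi_*]$,*
$$\tilde Y_T(x)\ge T\xi e^{-\alpha_+\xi(b+2m)}-2b-\frac1{\alpha_+\xi},\qquad \limsup_{T\to\infty}\frac{\tilde Y_T(x)}T\le\frac{\xi}{e^{\alpha_-\xi b}-1}.$$

*Proof:* Let $W'_t=W_t(x)$ if $x<0$, and $W'_t=b-W_t(x)$ if $x>0$. Then $W'_t=W'_{t-1}+X'_t+i_t-y_t$, where $i_t,y_t\in[0,m]$ are the corrections at $0$ and at $b$. Let $H_0$ and $H_b$ be their expected totals over $T$ slots. Telescoping gives
$$|H_0-H_b-\xi T|\le b. \tag{4}$$
The mean overflow $\mathbb EY_T(x)$ equals $H_b$ if $x<0$ and $H_0$ if $x>0$. In both cases, $|\tilde Y_T(x)-H_b|\le b$.

For every $\gamma>0$,
$$e^{\gamma W'_t}=e^{\gamma(W'_{t-1}+X'_t)}+(1-e^{-\gamma i_t})-e^{\gamma b}(e^{\gamma y_t}-1).$$
Take expectations, use (3), and sum over $t$. For $\gamma=\gamma_+$, we obtain
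$$e^{\gamma b}\ge\gamma e^{-\gamma m}H_0-\gamma e^{\gamma(b+m)}H_b .$$
Since $H_0\ge\xi T-b$, the first claim follows. For $\gamma=\gamma_-$, we obtain $-e^{\gamma b}\le\gamma H_0-\gamma e^{\gamma b}H_b$. Together with (4), this gives the second claim. ∎

## IV. Rank-Q

Rank-Q aims for zero drift in a central zone of the buffer, and for a drift toward that zone elsewhere.

**Definition 5 (Target drift).** Choose a width $w>0$ with $h\triangleq(V-w)/2\ge m$. A *profile* is a continuous nondecreasing function $D:[0,h]\to[0,1]$ with $D(v)\le v$. The *target drift* is
$$\delta(q)\triangleq\begin{cases}D(h-q),&0\le q<h,\\0,&h\le q\le V-h,\\-D(q-V+h),&V-h<q\le V.\end{cases}$$

**Algorithm 1** Rank-Q policy

1. Set $S_0=0$.
2. In slot $t$, for each $n\in\mathcal A_t$, draw $U_n$. Let $N_n$ be the number of tasks $j$ from earlier slots with $(Z_j,U_j)\le(Z_n,U_n)$ in lexicographic order.
3. Offload task $n$ if and only if $Q_{t-1}\le V$ and $N_n\le S_{t-1}+(t-1)\,\delta(Q_{t-1})$.
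4. Set $S_t=S_{t-1}+C_t$ and move to the next slot.

Nothing is offloaded when $Q_{t-1}>V$, so Rank-Q has buffer $V+\lambda_m$.

*Remark 1.* If $a_t=C_t$ almost surely, the queue stays empty and $N_n\le S_{t-1}$. Rank-Q then offloads every task and makes no errors.

*Remark 2.* The following heuristic motivates the profile of Theorem 2 and is not used in the proofs. The clairvoyant misses at level $-\xi$ at a rate of roughly $e^{-2\xi b/\sigma^2}$. Rank-Q misses at that level only after climbing to the distance $v$ at which $D(v)=\xi$, which has probability roughly $\exp(-2\sigma^{-2}\int_0^vD)$. The exponents agree for all $\xi$ when $\int_0^vD\approx bD(v)$. This suggests $D(v)\propto e^{v/b}$, and the unknown variance cancels.

## V. Performance Analysis

### A. Drift-plus-penalty Analysis

Let $\Pi$ be the projection onto $\mathcal I$. For $s\ge0$, define
$$\mathcal T_s(q)\triangleq\{\Pi(y):|y-\delta(q)|\le s\}\ \text{ for }q\le V,\qquad \mathcal T_s(q)\triangleq\{-\mu\}\ \text{ for }q>V.$$
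Also let $R_T(s)\triangleq m+\min\{m^2/s,\ m\sqrt{2\pi T}\}$, where $m^2/0=\infty$.

**Lemma 3.** *Fix $x\in\mathcal I$. Let $f$ be nondecreasing and 1-Lipschitz, with $f=0$ on $(-\infty,0]$. Define*
$$G(q,d)\triangleq(x-d)^++\mathbb Ef(q+X(d))-f(q).$$
*If $G(q,d)\le\ell$ for all $q\ge0$ and $d\in\mathcal T_s(q)$, then Rank-Q satisfies $M_T(x)\le\ell T+R_T(s)$. From a nonempty initial queue, the bound increases by at most $Q_0$.*

*Proof:* For $t\ge2$, let $\hat X_t(y)\triangleq\frac1{t-1}\sum_{j<t}X_j(y)$ and $\Delta_t\triangleq\sup_{y\in\mathcal I}|\hat X_t(y)-y|$. The rank test in Algorithm 1 reads $\hat X_t(L_n)\le\delta(Q_{t-1})$. Thus Rank-Q almost surely offloads exactly the tasks below a level $d_t\in\mathcal I$ determined by earlier slots.

If $Q_{t-1}>V$, then $d_t=-\mu$. Otherwise,
$$\Pi(\delta(Q_{t-1})-\Delta_t)\le d_t\le\Pi(\delta(Q_{t-1})+\Delta_t).$$
Hence $d_t$ is within $(\Delta_t-s)^+$ of $\mathcal T_s(Q_{t-1})$. In slot $1$, the corresponding distance is at most $m$.

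As a function of $d$, $G$ is the sum of a nonincreasing and a nondecreasing 1-Lipschitz function, so it is 1-Lipschitz. Also, $M_T(x)=\sum_t\mathbb E(x-d_t)^+$ and $f(Q_t)=f(Q_{t-1}+X_t(d_t))$. Therefore
$$M_T(x)+\mathbb Ef(Q_T)-f(Q_0)=\sum_{t=1}^T\mathbb EG(Q_{t-1},d_t)\le\ell T+m+\sum_{t=2}^T\mathbb E(\Delta_t-s)^+ .$$

To bound the last sum, we use the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [17]: the empirical distribution function of $k$ i.i.d. variables is farther than $u$ from the true one, in supremum norm, with probability at most $2e^{-2ku^2}$. The variable $X_j(y)$ is a signed sum of $m$ indicators. These are $\mathbb 1\{C_j\ge i\}$ for $i\le\mu_m$ and, for $i\le\lambda_m$, the indicator that slot $j$ has an $i$th task and its level is at most $y$. So $\Delta_t$ is at most a sum of $m$ such deviations, and
$$\mathbb E(\Delta_t-s)^+\le m\int_{s/m}^\infty2e^{-2(t-1)u^2}du .$$
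Since $\sum_{k\ge1}2e^{-2ku^2}\le u^{-2}$, the sum over $t$ is at most $m^2/s$. Integrating from zero instead bounds it by $m\sum_{k<T}\sqrt{\pi/(2k)}\le m\sqrt{2\pi T}$. ∎

**Lemma 4.** *For all $x\in\mathcal I$ and $s\ge0$, Rank-Q satisfies*
$$\tilde M_T(x)\le T\Big(\frac{m^2}{8w}+s\Big)+R_T(s).$$

*Proof:* By Lemma 1(iii), we may assume $x\le0$. Let $g_0(y)\triangleq\min\{1,(y-h)^+/w\}$ and $f(y)\triangleq\int_0^yg_0$. Since $f'$ is $1/w$-Lipschitz and $\operatorname{Var}X(d)\le m^2/4$,
$$\mathbb Ef(q+X(d))\le f(q+d)+\frac{m^2}{8w}.$$
Let $d$ be the single point of $\mathcal T_0(q)$. We check that $(x-d)^++f(q+d)-f(q)\le0$.

- If $d>0$, then $d\le\delta(q)\le h-q$, and all three terms vanish.
- If $x\le d\le0$, the claim follows from the monotonicity of $f$.
- If $d<x$, then either $q>V$ and $d=-\mu\ge-h$, or $\delta(q)\le d<0$. In both cases $q+d\ge V-h$. Thus $f(q+d)-f(q)=d$, and the expression equals $x\le0$.

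Every point of $\mathcal T_s(q)$ is within $s$ of $d$, and $G$ is 1-Lipschitz. Lemma 3 therefore applies with $\ell=m^2/(8w)+s$. ∎

The next lemma builds a separate Lyapunov function for each level, so that a single policy is controlled at all levels. Define
$$\Lambda(u)\triangleq\int_0^hD(v)\,\mathbb 1\{D(v)\le u\}\,dv,\qquad R\triangleq m+m^2V.$$

**Lemma 5.** *Let $x\in\mathcal I$ and $0\le\xi\le|x|$. Suppose that $\alpha>0$ satisfies $\alpha e^{\alpha m\xi}\mathbb EX(d)^2\le2$ for all $d\in\mathcal I$ with $|d-\Pi(0)|\le\xi$. Then Rank-Q satisfies*
$$\tilde M_T(x)\le\frac{Tm^2}{w}\exp\Big(-\alpha\big[\Lambda(\xi-1/V)-2m\xi-1\big]\Big)+R .$$

*Proof:* Set $s=1/V$, so that $R_T(s)\le R$. If the bracket is not positive, Lemma 4 gives the claim. Otherwise, let $v$ be the largest point of $[0,h]$ with $D(v)\le\xi-s$. Then $vD(v)\ge\Lambda(\xi-s)>2m\xi+1$, which implies $v>2m$ and $D(v)>s$.

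Let $p\triangleq V-h$. Define $\kappa(y)\triangleq\alpha(D(y-p-m)-s)^+$ on $[p+m,\,p+v-m]$, and $\kappa\triangleq0$ elsewhere. Its integral satisfies
$$\Psi\triangleq\int\kappa\ge\alpha\big[\Lambda(\xi-s)-2m\xi-1\big].$$
With $g_0$ as in Lemma 4, let
$$g(y)\triangleq g_0(y)\exp\Big(-\int_y^\infty\kappa\Big),\qquad f(y)\triangleq\int_0^yg .$$
The function $g$ is nondecreasing and Lipschitz. It equals $0$ for $y\le h$ and $1$ for $y\ge p+v-m$. Almost everywhere, $g'=e^{-\Psi}/w$ on $(h,p)$ and $g'=\kappa g$ elsewhere. By Taylor's formula,
$$G(q,d)\le(x-d)^++g(q)\,d+\tfrac12\,\mathbb EX(d)^2\operatorname*{ess\,sup}_{|y-q|\le m}g'(y). \tag{5}$$

Suppose first that $x\le-\xi$. We show that $G(q,d)\le m^2e^{-\Psi}/w$ for $d\in\mathcal T_s(q)$. If $q\le p+v$, then $\delta(q)-s\ge-\xi\ge x$, so $d\ge x$ and the first term of (5) vanishes.

(a) *$q\le p+v$ and $\delta(q)\ge-s$.* Here $\kappa=0$ on $(-\infty,q+m]$, so $g(q)\le e^{-\Psi}$. Moreover, $g(q)=0$ if $q\le h$, and $d\le s$ if $q>h$. Thus $G\le e^{-\Psi}(s+m^2/(2w))\le m^2e^{-\Psi}/w$.

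(b) *$q\le p+v$ and $k\triangleq-\delta(q)-s>0$.* Here $q>p$, and $d$ is the projection of a point of $[-\xi,-k]$. Since $x\le-\xi$ lies in $\mathcal I$, we have $d\le-k$. Also, $|d-\Pi(0)|\le\xi$. On $(-\infty,q+m]$, we have $\kappa\le\alpha k$ and hence $g\le e^{\alpha m\xi}g(q)$. By (5) and the condition on $\alpha$,
$$G\le-kg(q)+\frac{m^2e^{-\Psi}}{2w}+\frac12\,\mathbb EX(d)^2\,\alpha ke^{\alpha m\xi}g(q)\le\frac{m^2e^{-\Psi}}{2w}.$$

(c) *$q>p+v$.* Here $g=1$ on $[q-m,\infty)$, so $G=(x-d)^++d=\max\{x,d\}$. This is at most zero, because $\delta(q)+s\le s-D(v)<0$ if $q\le V$, and $d=-\mu$ if $q>V$.

Now suppose that $x\ge\xi$. Replace $f$ by $\check f(y)\triangleq\int_0^y(1-g(V-u))\,du$, which also meets the conditions of Lemma 3. The corresponding function $\check G$ satisfies
$$\check G(q,d)-x=(d-x)^++\mathbb Ef(V-q-X(d))-f(V-q).$$
For $q>V$, the right side is zero, since $d=-\mu$ and $h\ge m$. For $q\le V$, it is the expression bounded in (a)–(c) after the reflection
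$$(q,x,d,X,\mathcal I)\mapsto(V-q,-x,-d,-X,-\mathcal I).$$
Those bounds still apply, because $\delta(V-q)=-\delta(q)$ and $-\mathcal I$ contains $-x\le-\xi$. Hence $\check G\le x+m^2e^{-\Psi}/w$.

In both cases, Lemma 3 completes the proof. ∎

### B. Performance Bounds of Rank-Q

We begin with the benchmark of [1]. Let $\xi_0\triangleq\min\{\mu-\lambda_0,\,1/e\}$.

**Theorem 1.** *Let $V\ge4m$ and $w=V/2$. For every traffic law, task law, profile and horizon, Rank-Q satisfies*
$$\bar E_T\le\bar E_0+\frac BV+\frac{4m}{\sqrt T}. \tag{6}$$
*If $D(v)=e^{-h/v}$, with $D(0)=0$, and $\xi_0>0$, then it also satisfies*
$$\bar E_T\le\bar E_0+\frac{16B}V\exp\Big(-\frac{V\xi_0}{96B\ln^2(2/\xi_0)}\Big)+\frac{m+m^2V}T. \tag{7}$$

*Proof:* By Lemma 1(i), it suffices to bound $M_T(x)=\tilde M_T(x)$ at $x=\lambda_0-\mu\le0$. Lemma 4 with $s=0$ gives (6), since $m^2/(8w)\le B/V$.

For (7), note that $e^{-h/v}\le v/h\le v$, so $D$ is a profile. The derivative of $v^2D(v)/(h+2v)$ is at most $D(v)$. Integrating up to $v=h/\ln(1/u)$ gives
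$$\Lambda(u)\ge\frac{hu}{3\ln^2(1/u)}\qquad\text{for }0<u\le1/e .$$
Let $A\triangleq V\xi_0/(24\ln^2(2/\xi_0))$. If $\xi_0\ge2/V$, then $\Lambda(\xi_0-1/V)\ge\Lambda(\xi_0/2)\ge A$. Otherwise, $A\le1/12$. In either case, $\Lambda(\xi_0-1/V)\ge A-1/12$.

Apply Lemma 5 with $\xi=\xi_0$ and $\alpha=1/m^2$, which is allowed since $e^{\xi_0/m}\le2$. Because $\alpha(2m\xi_0+13/12)\le1/e+13/48<\ln2$, we obtain
$$M_T(x)\le\frac{4m^2T}Ve^{-A/m^2}+R .$$
Using $m^2\le4B$ gives (7). ∎

*Remark 3.* A nondegenerate reflected walk with zero drift has mean tending to infinity. Hence $\xi_0=0$ occurs only in the case of Remark 1, where Rank-Q makes no errors. The long-run gap is therefore at most $e^{-\Omega(V)}$ on every instance, with a rate that depends on the instance.

This order cannot be improved in general. Take $\Phi_n=\mathbb 1\{Z_n\le\theta_0\}$, so that $\bar E_0=0$, and suppose $p\triangleq P\{X(\lambda_0-\mu)\ge1\}>0$. Any $K+1$ consecutive positive increments overflow a buffer of size $K$. By (1), every causal policy with buffer $K$ has long-run error at least $p^{K+1}$.

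We now state the main upper bound.

**Theorem 2.** *Fix a traffic law, $\rho\in(0,1/2]$ and $\eta\in(0,1/10]$. There is a constant $c$, depending only on these, such that the following holds whenever $b\ge c$ and $V\ge cb$. Run Rank-Q with*
$$w=\rho V,\qquad D(v)=\min\Big\{1,\frac{e^{v/\beta}-1}V\Big\},\qquad\beta=(1+\eta)^3b .$$
*Then, for every monotone task law and every $T$,*
$$\bar E_T\le\frac{\mathrm{OPT}_T(b)}T+\varepsilon+\frac{cV}T,\qquad \varepsilon\triangleq\frac1b\exp\Big(-\min\Big\{\frac bc,\ e^{(1-\rho-3\eta)V/(2b)}\Big\}\Big).$$

*Proof:* By (1), it suffices to prove that
$$\tilde M_T(x)-\tilde Y_T(x)\le\varepsilon T+cV\qquad\text{for all }x\in\mathcal I. \tag{8}$$
Write $r\triangleq V/b$. For large $c$, the function $D$ is a profile, and
$$h\ge m,\qquad\beta\le V,\qquad b\ge2m,\qquad\beta-2m\ge(1+\eta)^2(b+2m).$$

While $D(v)<1$, we have $\int_0^vD=\beta D(v)-v/V$. Consequently, $\Lambda(\xi-1/V)\ge\beta\xi-2$ for $0\le\xi\le D(h)$, the bound being trivial when $\xi<1/V$. For $\xi\le\min\{|x|,D(h)\}$ and any $\alpha$ allowed by Lemma 5, it follows that
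$$\tilde M_T(x)\le\frac{Tm^2e^{3\alpha}}{\rho V}\,e^{-\alpha\xi(\beta-2m)}+R. \tag{9}$$

*Case 1: $\lambda\ge\mu$ and $\sigma^2>0$.* Let $\bar\xi\triangleq\min\{\xi_*,D(h)\}$ and $\xi\triangleq\min\{|x|,\bar\xi\}$. By (2), we may take $\alpha=\alpha_-$, and then $\alpha_-(\beta-2m)\ge\alpha_+(b+2m)$. Choose $c\ge\max\{m^2e^{5\alpha_+}/\rho,\,1/\xi_*\}$. Then (9) gives
$$\tilde M_T(x)\le\frac Tb\,e^{-2\alpha_+}e^{-\alpha_+\xi(b+2m)}+R. \tag{10}$$

Suppose that $|x|\le\bar\xi$. Let $\xi'\triangleq\max\{|x|,1/b\}\le\xi_*$. Set $x'=-\xi'$ if $x\le0$ and $x'=\xi'$ otherwise, so that $x'\in\mathcal I$. Since $\xi'(b+2m)\le|x|(b+2m)+2$, Lemmas 1(iii) and 2 give
$$\tilde Y_T(x)\ge\tilde Y_T(x')\ge\frac Tb\,e^{-2\alpha_+}e^{-\alpha_+|x|(b+2m)}-\Big(2+\frac1{\alpha_+}\Big)b .$$
On subtracting this from (10), the terms linear in $T$ cancel, and (8) follows.

Suppose instead that $|x|>\bar\xi$. Then (10) and $\tilde Y_T\ge-b$ give
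$$\tilde M_T(x)-\tilde Y_T(x)\le\frac Tb\,e^{-\alpha_+b\bar\xi}+R+b,\qquad b\bar\xi=\min\Big\{\xi_*b,\frac{e^{h/\beta}-1}r\Big\}. \tag{11}$$
Here $h/\beta=(1-\rho)(1+\eta)^{-3}r/2$, and $(1-\rho)(1+\eta)^{-3}>1-\rho-3\eta$. Hence, for large $c$,
$$\alpha_+b\bar\xi\ge\min\{b/c,\ e^{(1-\rho-3\eta)r/2}\},$$
which proves (8).

*Case 2: $\lambda<\mu$.* Put $\xi_*\triangleq\min\{\mu-\lambda,1/2\}$ and define $\bar\xi$ as before. Every $x\in\mathcal I$ has $|x|\ge\bar\xi$. For large $c$, applying (9) with $\xi=\bar\xi$ and $\alpha=1/m^2$ gives (11) with $1/m^2$ in place of $\alpha_+$. We conclude in the same way.

The remaining case, $a_t=C_t$ almost surely, is covered by Remark 1. ∎

*Remark 4.* The policy depends only on $V$, $b$, $\rho$ and $\eta$. With $\rho=1/2$, a single policy satisfies both (6) and Theorem 2. Small $\rho$ gives the sharp constant.

Without monotonicity, labels are needed only to learn how to order the confidence values.

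**Corollary 1.** *For the parameters of Theorem 2, there is a causal policy with buffer $V+\lambda_m$, using no knowledge of either law, such that $\limsup_T\bar E_T\le\bar E^*(b)+\varepsilon$ for every task law.*

*Proof:* Epoch $k$ begins with $k$ probing slots, in which all tasks are offloaded if $Q_{t-1}\le V$ and none otherwise. Let $\hat\phi_k(z)$ be the mismatch frequency among all probes of confidence $z$ served so far, or zero if there are none. The epoch continues with $k^2$ slots of a fresh copy of Rank-Q, using $1-\hat\phi_k(Z_n)$ as the confidence.

In each epoch $k>\lambda_m$, a probe is offloaded with conditional probability at least $P\{C_1\ge1\}^{\lambda_m}P\{a_1\ge1\}>0$. So there are infinitely many probes almost surely. They are selected without regard to their own $(Z_n,\Phi_n)$, and thus form an i.i.d. sample. They are served in order, with at most $V+\lambda_m$ outstanding. By the strong law and bounded convergence,
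$$\zeta_k\triangleq\mathbb E\max_z|\hat\phi_k(z)-\phi(z)|\to0 .$$

Given the past, the task law with confidence $1-\hat\phi_k(Z_n)$ and mismatch probability $\hat\phi_k(Z_n)$ is monotone. Theorem 2 applies to it, and by Lemma 3 the initial queue costs at most $V+\lambda_m$ more. Replacing $\hat\phi_k$ by $\phi$ changes both the policy's expected error and the benchmark by at most $\lambda k^2\zeta_k$. The expected error in epoch $k$ is therefore at most
$$k^2\big(\bar E^*(b)+\varepsilon+2\lambda\zeta_k\big)+\lambda k+(c+1)V+\lambda_m .$$
Summing over epochs proves the claim, since the last, incomplete epoch has $o(T)$ slots. ∎

### C. Lower Bound for Causal Policies

**Theorem 3.** *Fix a traffic law with $\lambda>\mu$, and $\eta\in(0,1/10]$. There is a constant $c$ such that the following holds whenever $V\ge cb$ and $e^{(1+6\eta)V/(2b)}\le b$. For some monotone task law with at most $cV/b$ confidence values, every causal policy with buffer $V+\lambda_m$ satisfies*
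$$\liminf_{T\to\infty}\bar E_T\ge\bar E^*(b)+\frac1b\exp\big(-e^{(1+6\eta)V/(2b)}\big).$$
*This holds even if the policy knows both laws.*

*Proof:* We choose a task law that forces a good policy to have few misses at many levels, and then show that each level uses up its own part of the buffer. Write $r\triangleq V/b$ and $K\triangleq V+\lambda_m$. Throughout, $r$ is large in terms of the traffic law and $\eta$. In particular, $b\ge e^{r/2}\ge\lambda_m$, so $K/b\le r+1$.

*Step 1: The task law.* Define
$$\omega\triangleq\frac{\eta b}{(1+\eta)^4},\qquad J\triangleq\Big\lfloor\frac K{2\omega}\Big\rfloor+1,\qquad k_j\triangleq r(1+\eta)^j,\qquad\xi_j\triangleq\frac{k_j}{\alpha_-b}$$
for $0\le j\le J$. Then $J=O(r)$. Since $(1+\eta)^4\le1+5\eta$,
$$k_J\le re^{\eta J}\le3re^{(1+5\eta)r/2}=o\big(e^{(1+6\eta)r/2}\big). \tag{12}$$
By the assumption on $b$, it follows that $\xi_J\le\xi_*$.

Let $p_j\triangleq2\xi_je^{-k_j}$ and $\varepsilon'\triangleq\xi_1e^{-k_J}/J$. For each $j\in[J]$, give $\nu$ mass $\varepsilon'/p_j\le1/(2J)$ at both $-\xi_j$ and $\xi_j$. These points divide $\mathcal I$ into $2J+1$ cells. Draw $L_n$ uniformly from $\mathcal I$, let $Z_n$ be an increasing label of its cell, and set $\phi(Z_n)=\nu([L_n,\infty))$. This task law is monotone, and $\nu$ is its measure in (1).

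By (12) and $J=O(r)$, we have $\varepsilon'\ge b^{-1}\exp(-e^{(1+6\eta)r/2})$. Suppose, for a contradiction, that some causal policy with buffer $K$ has $\liminf_T\bar E_T<\bar E^*(b)+\varepsilon'$.

*Step 2: Misses are rare at every chosen level.* Pass to a sequence of horizons attaining the lower limit, along which the time-averaged law of $Q_{t-1}$ converges and the limits $\bar M(\pm\xi_j)\triangleq\lim\tilde M_T(\pm\xi_j)/T$ exist. These limits are nonnegative, because $M_T(x)\ge(Tx-K)^+$.

Lemma 2 gives $\limsup_T\tilde Y_T(\pm\xi_j)/T\le p_j$. By (1),
$$\sum_{j=1}^J\frac{\varepsilon'}{p_j}\big(\bar M(-\xi_j)+\bar M(\xi_j)\big)\le(2J+1)\,\varepsilon'.$$
Therefore
$$\bar M(\pm\xi_j)\le(4J+2)\,\xi_je^{-k_j}\qquad\text{for }j\in[J]. \tag{13}$$

*Step 3: A tail inequality.* Fix $\xi=\xi_j$. We treat two cases together: $x=-\xi$ with $Q'_t\triangleq Q_t$, and $x=\xi$ with $Q'_t\triangleq K-Q_t$. With $X'_t$ as in (3), there are variables $u_t\ge0$ such that
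$$Q'_t\ge Q'_{t-1}+X'_t-u_t,\qquad\frac1T\sum_{t=1}^T\mathbb Eu_t\to\bar M(x). \tag{14}$$
For $x=-\xi$, take $u_t$ to be the number of misses at $x$ in slot $t$. For $x=\xi$, take $u_t$ to be the unused service plus the number of offloaded tasks of level above $x$. In this case, $Q_t-Q_{t-1}$ equals $X_t(x)+u_t$ minus the number of misses at $x$. This gives the inequality in (14), and telescoping gives $\sum_t\mathbb Eu_t=\tilde M_T(x)+\mathbb EQ_T$.

Let $\tau(y)$ be the limiting time average of $P\{Q'_{t-1}>y\}$. Fix $y$, put $\gamma\triangleq\alpha_+\xi$, and let $f$ have derivative
$$f'(q)=\min\{1,e^{\gamma(q-y-m)}\}.$$
Then $f$ is convex, increasing and 1-Lipschitz. For $q\le y$, (3) gives
$$\mathbb Ef(q+X'_t)-f(q)=f'(q)\,\frac{\mathbb Ee^{\gamma X'_t}-1}\gamma\ge\frac{\eta\xi}2f'(q).$$
For $q>y$, the left side is at least $-\xi$ by Jensen's inequality.

By causality, $X'_t$ is independent of $Q'_{t-1}$. By (14), $f(Q'_t)\ge f(Q'_{t-1}+X'_t)-u_t$. Since $f(Q'_t)$ is bounded, taking expectations and averaging over $t$ gives
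$$0\ge\frac{\eta\xi}2e^{-\gamma(\omega+m)}\big(\tau(y-\omega)-\tau(y)\big)-\xi\tau(y)-\bar M(x).$$
With $c_1\triangleq1+2e^{\alpha_+m}/\eta$, this implies
$$\tau(y-\omega)\le c_1e^{\gamma\omega}\big(\tau(y)+\bar M(x)/\xi\big). \tag{15}$$

*Step 4: The buffer is too short.* Fix either case and let $y_j\triangleq K-(J-j)\omega$. We show by downward induction that $\tau(y_j)\le e^{-k_j}$. This holds for $j=J$, since $\tau(K)=0$.

Assume that it holds for some $j\ge1$. We have $\alpha_+\xi_j\omega=\eta k_{j-1}/(1+\eta)$ and $k_j=(1+\eta)k_{j-1}$. Hence (13) and (15) give
$$\tau(y_{j-1})\le c_1(4J+3)\exp\Big(-k_{j-1}-\frac{\eta^2k_{j-1}}{1+\eta}\Big)\le e^{-k_{j-1}},$$
where the last step uses $k_{j-1}\ge r$ and $J=O(r)$.

Since $y_0<K/2$, the limiting frequency of $\{Q'_t\ge K/2\}$ is at most $e^{-r}$. Applying this in both cases shows that $\{Q_t\ge K/2\}$ and $\{Q_t\le K/2\}$ each have frequency at most $e^{-r}<1/2$. This is a contradiction. ∎

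**Corollary 2.** *Fix a traffic law with $\lambda>\mu$, and $\zeta\in(0,2)$. As $V/b\to\infty$ with $V\le(2-\zeta)\,b\ln b$,*
$$\ln\ln\frac1{b\,\Gamma(b,V)}=(1+o(1))\,\frac V{2b}.$$

*Proof:* Choose $\eta\le1/10$ with $(1+6\eta)(2-\zeta)\le2$, and take $\rho=\eta$. Then $e^{(1+6\eta)V/(2b)}\le b$. For large $V/b$, Theorem 3 applies, and the minimum defining $\varepsilon$ is attained by its second term. Corollary 1 and Theorem 3 give
$$(1-4\eta)\frac V{2b}\le\ln\ln\frac1{b\,\Gamma(b,V)}\le(1+6\eta)\frac V{2b}.$$
Letting $\eta\to0$ proves the claim. ∎

## VI. Conclusion

We reduced HI with an offload queue to controlling the number of missed tasks at each level. Rank-Q does this without labels. With the queue bound of [1], it improves the gap to the best fixed threshold from $O(1/V)$ to $e^{-\Omega(V)}$, and the cumulative learning cost from order $T^{2/3}$ to $O(V)$. Against a clairvoyant with buffer $b$, we determined the optimal worst-case gap in overload to be $b^{-1}\exp(-e^{(1/2+o(1))V/b})$.

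The sharp constant is asymptotic, and the constants $c$ depend on the traffic law. For non-monotone task laws, our comparison with the clairvoyant is a long-run statement. Correlated traffic and the exact rate beyond $V\approx2b\ln b$ remain open.
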